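# Sharing Every Level of the dK-Series: The Optimal Accuracy Exponent under Edge Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dK-series describes a graph by the shapes and node degrees of its connected $K$-node subgraphs. Sala et al. used its second level to share graphs under differential privacy, and left open whether the higher levels can survive the noise.

We show that every fixed level survives, and determine how well. Error is measured by an earth mover's distance that charges for wrong shapes and for relative errors in degrees. For fixed $K\ge2$ and $\epsilon>0$, we give a polynomial-time $\epsilon$-edge-private mechanism for the normalized series. On every connected graph, with no bound on degrees, its expected error is $N^{-1/\kappa}$ up to logarithmic factors. Here $N$ counts the connected $K$-node subgraphs and
$$\kappa=\max\{2K-1,\;K+(K-2)\lfloor K/2\rfloor\}.$$
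We prove that this worst-case exponent is optimal for every $K$. One private synthetic graph attains it at any fixed number of levels simultaneously, although we find that graph by exhaustive search.

**Keywords:** Differential Privacy, dK-Series, Synthetic Graphs, Minimax Rates

## 1. INTRODUCTION

One way to share a sensitive network is to extract structural statistics, perturb them, and build a new graph from the result. Sala et al. [14] did this with the dK-series of Mahadevan et al. [12]. Level 2 of this hierarchy is the joint degree distribution. Level 3 adds wedges and triangles, and level $n$ determines a connected $n$-node graph.

The hierarchy promises more faithful graphs at each level, but its sensitivity also grows. An edge at a hub lies in a great many subgraphs, and it changes the recorded degrees of still more. Sala et al. stopped at level 2. They proposed higher levels as a route to better accuracy, while warning that the extra noise might cancel the gain. This leaves a basic question: *which levels of the hierarchy can be shared privately for an arbitrary network, and how accurately?*

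We answer it for the normalized series of connected graphs, with degrees compared in relative terms. Every fixed level can be shared with vanishing error. Up to logarithmic factors, the best worst-case error is $N^{-1/\kappa}$, where $\kappa$ takes these values:

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $\kappa$ | 3 | 5 | 8 | 11 | 18 | 22 | 32 |

Two obstacles produce this sequence. At levels 2 and 3, the hardest thing to hide is a change of one in a node's degree. From level 4 on, it is an edge between two hubs that can be recognized by the degrees of their neighbors.

**Our approach.** Like Sala et al., we partition the series by degree. We base the partition on privately released degree caps, so privacy needs no assumption on the input. We then replace all but the smallest degrees by unbiased public labels, whose errors cancel around each hub. Most sub-series are now either insensitive enough or small enough to perturb directly. We assemble the others from low-dimensional summaries of individual hubs and a noisy copy of the graph between hubs.

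## 2. THE dK-SERIES AND DIFFERENTIAL PRIVACY

In this section, we review earlier work, define accuracy, and state our results.

### 2.1 Background

**Private dK Models.** Sala et al. [14] scale Laplace noise to the largest degree in each part of the dK-2 series. Wang and Wu [15] use smooth sensitivity. Proserpio et al. [13] reweight records to release edges, triangles and squares by degree, and Gao and Li [7] use dK-3 information. To our knowledge, no earlier work proves vanishing error at every level without a degree bound, or finds the optimal rate. Generation is a separate difficulty: exact realization of a series is NP-hard for $K\ge3$ [5].

**Private Measures.** If $N$ points in a $K$-dimensional cube belong to different people, their distribution can be released with earth mover's error about $N^{-1/K}$ [3, 8]. Our points are not separate records, since one edge can lie in about $N^{(K-2)/(K-1)}$ subgraphs. Protecting these as a group gives $N^{-1/(K(K-1))}$, even if all degrees are public. Our rate is polynomially better for every $K\ge3$.

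**Borrowed Tools.** We use the edge truncation of Blocki et al. [2] and multiscale noisy histograms as in [8]. Removing the bias of Laplace noise [10], counting subgraphs in a noisy adjacency matrix [11], and building counts from per-node releases [1] are also known techniques. The lower bound uses Assouad's method. What is new is the decomposition of the series, its analysis, and the graphs that show it to be optimal.

### 2.2 Privacy and Accuracy

Graphs are simple and have a public node set $V$ of size $n$. Node $v$ has degree $d_v$.

DEFINITION 1. *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal M(G)\in E]\le e^\epsilon\Pr[\mathcal M(G')\in E]+\delta$ for all events $E$ and all graphs $G,G'$ that differ in one edge. It is $\epsilon$-private if $\delta=0$.*

We use the standard facts that privacy parameters add under adaptive composition, and that a vector of $\ell_1$-sensitivity $S$ becomes $\epsilon$-private after adding Laplace noise of scale $S/\epsilon$ [6]. Two-sided geometric noise does the same for integer vectors [9].

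DEFINITION 2. *A $K$-tuple of $G$ is a sequence of $K$ distinct nodes that induce a connected subgraph. Its type is $(H;d_1,\dots,d_K)$, where $H$ is the induced graph on the positions $[K]$ and the $d_i$ are the degrees in $G$. The series $dK(G)$ counts the tuples of each type. Its total mass is $N=N_K(G)$, and $\mu_K(G)=dK(G)/N$.*

Ordering the nodes only multiplies $N$ by $K!$. If $G$ is connected and $n\ge K$, every node starts a tuple, so $N\ge n$.

Two types are at distance 1 if their shapes $H$ differ. Otherwise their distance is $\min\{1,\max_i|\ln(d_i/d_i')|\}$. For a signed measure $X$ on types or on degree vectors, let $|X|$ be its $\ell_1$ norm, and let
$$\|X\|=\sup\Big\{\int f\,dX:\ |f|\le1,\ f\text{ is 1-Lipschitz}\Big\}.$$
For probability measures, $\|\mu-\mu'\|$ is the earth mover's distance. It controls all motif frequencies, and all averages of bounded Lipschitz functions of the log-degrees. Fixing the second argument of $f$ shows that
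$$\|X\otimes Y\|\le\|X\|\,|Y|.\tag{1}$$

**Why Relative Degrees.** Exact degrees cannot be preserved. Take a star, and reattach one leaf to another leaf. This changes two edges, yet the two series have disjoint supports. Every $\epsilon$-private mechanism therefore has expected total variation error at least $e^{-2\epsilon}/2$ on one of the two graphs.

### 2.3 Main Results

Throughout, $K\ge2$ and $\epsilon>0$ are fixed, and constants may depend on both. We write $a\lesssim b$ for $a\le C(\log n)^Cb$. Running times count real arithmetic and noise draws as single steps. Let $\kappa=\kappa(K)=\max\{2K-1,\,K+(K-2)\lfloor K/2\rfloor\}$.

THEOREM 1. *There are mechanisms, $\epsilon$-private on all graphs, with the following guarantees for every connected graph $G$ on $n\ge K$ nodes.*

*(a) The first runs in polynomial time and outputs a distribution $\hat\mu$ with $\mathbb E\|\hat\mu-\mu_K(G)\|\lesssim N^{-1/\kappa}$.*

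*(b) The second runs in exponential time and outputs a connected graph $G'$ on $V$ with $\mathbb E\|\mu_k(G')-\mu_k(G)\|\lesssim N_k(G)^{-1/\kappa(k)}$ for all $2\le k\le K$.*

THEOREM 2. *Let $n$ be sufficiently large and $0\le\delta\le e^{-3\epsilon}/8$. For every $(\epsilon,\delta)$-private mechanism that outputs a distribution $\hat\mu$, there is a connected $n$-node graph $G$ with $N=\Theta(n)$ and*
$$\mathbb E\|\hat\mu-\mu_K(G)\|=\Omega(N^{-1/\kappa}).$$

## 3. FIRST STEPS

In this section, we divide the series into sub-series with public degree bounds. We then prove two lemmas on noisy measures, and remove most of the sensitivity caused by changing degrees.

### 3.1 Degree Caps and Sub-Series

**Caps.** Spend $\epsilon/2$ to release all degrees with Laplace noise. Add $C\log n$ to each value, clip it to $[1,n]$, and round it up to a power of two. Call the result the *cap* $c_v$.

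Fix an order on $V$. Following [2], keep an edge $uv$ only if $v$ is among the first $c_u$ neighbors of $u$ and $u$ is among the first $c_v$ neighbors of $v$. The result is *capped*, meaning that no degree exceeds its cap. Neighboring inputs give results that differ in at most three edges. If deletions are made first, the intermediate graphs are capped too. It therefore suffices to make all later steps $\epsilon/6$-private on capped graphs.

We give $\epsilon/12$ to the labels of Section 3.3. The other $\epsilon/12$ is divided equally among $O(\log^Kn)$ Laplace releases, so each uses noise of scale $\lesssim$ its sensitivity.

**The Good Event.** The mechanism uses polynomially many Laplace variables, which we draw in advance at unit scale. Let $\mathcal E$ be the event that all of them, except the variables $\xi$ of Section 4.3, have size $O(\log n)$. With suitable constants, $\Pr[\mathcal E]\ge1-1/n$, and on $\mathcal E$ we have $d_v\le c_v\lesssim d_v+1$. In particular, no edge is removed.

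All accuracy bounds in Sections 3 and 4 condition on these variables and assume $\mathcal E$. All sensitivity bounds hold for arbitrary capped graphs.

Define the public quantities
$$\Lambda=\sum_vc_v^{K-1},\qquad B=\Lambda^{1/\kappa},\qquad\theta=B^{\max\{2,\lfloor K/2\rfloor\}}.$$
The definition of $\kappa$ gives
$$B^K\theta^{K-2}\le\Lambda,\quad\text{with equality for }K\ge3.\tag{2}$$
A node followed by any $K-1$ distinct neighbors is a tuple, so $\Lambda\lesssim N+n$. Our target is to estimate $dK(G)$ with error $\lesssim\Lambda/B$.

**Sub-Series.** Fix a connected graph $H$ on $[K]$ and cap values $D_1,\dots,D_K$. A *copy* is an injective map $\varphi:[K]\to V$ that sends edges of $H$ to edges of $G$ and has $c_{\varphi(i)}=D_i$ for all $i$. The corresponding *sub-series* counts the degree vectors of the copies.

Copies need not be induced. By inclusion–exclusion over supergraphs of each shape, $dK(G)$ is a signed sum of $O(\log^Kn)$ sub-series. It suffices to estimate each one with error $\lesssim\Lambda/B$, using $O(1)$ releases.

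From now on we fix a sub-series, and a position $r$ with the largest cap $\Delta=D_r$. At most $\Lambda\Delta^{1-K}$ nodes have cap $\Delta$.

LEMMA 1. *In a capped graph, let $M$ be the number of copies.*

*(a) $M\le\Lambda$. If position $i$ is not a leaf of $H$, then $M\le\Lambda D_i/\Delta$.*

*(b) If $H$ is not a star with center $r$, then $M\le(\Lambda/\Delta)^{K/(K-1)}$.*

*(c) An edge is used by $O(\Delta^{K-2})$ copies. A node occupies position $i$ in at most $D_i\Delta^{K-2}$ copies.*

*(d) Dropping injectivity adds $O(\Lambda/\Delta)$ maps.*

PROOF. We grow maps along a rooted spanning tree of $H$. The number of choices for a new node is at most the cap of its parent. Starting from a given edge or node proves (c).

Starting from $r$ gives $M\le\Lambda\Delta^{1-K}\Delta^{K-1}$. If $i$ is not a leaf, choose a tree with two edges at $i$. Then $i$ has a child, and one factor $\Delta$ becomes $D_i$. This proves (a). A non-injective map has a connected image with at most $K-1$ nodes, which proves (d).

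For (b), $H$ contains a path $r,i,i'$, which we extend to a spanning tree. For a node $x$ of cap $\Delta$, Hölder's inequality gives $\sum_{y\sim x}d_y\le\Delta^{1-1/(K-1)}\Lambda^{1/(K-1)}$. Multiply by $\Lambda\Delta^{1-K}$ choices of $x$ and $\Delta^{K-3}$ choices of the other nodes. □

### 3.2 Perturbing a Measure

For a power of two $b$, group the degrees $d\in[n]$ by the value $\lfloor b\ln d\rfloor$, and fix a representative in each group. Taking products divides $[n]^s$ into $n_b\lesssim b^s$ *cells of resolution $b$*. Each has diameter at most $1/b$, and the partitions are nested. Let $X_b$ be the vector of cell masses of $X$. For every power of two $\beta$,
$$\|X\|\le\frac{|X|}{\beta}+2\sum_{b\le\beta}\frac{|X_b|}{b}.\tag{3}$$
To see this, let $f_b$ evaluate a test function $f$ at cell representatives. Then $|f_1|\le1$, $|f_b-f_{b/2}|\le2/b$ and $|f-f_\beta|\le1/\beta$, and we sum these differences.

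LEMMA 2. *Let $(\nu_x)$ be at most $n$ signed measures on $[n]^s$, with joint $\ell_1$-sensitivity at most $S\ge1$. Let $w_x>0$ and $\beta_x\ge1$ be public and polynomially bounded. One private release gives measures $\hat\nu_x$ with $|\hat\nu_x|\le w_x$ such that, whenever $|\nu_x|\le w_x$,*
$$\|\hat\nu_x-\nu_x\|\lesssim w_x/\beta_x+S\beta_x^{s-1}.$$
*A suitable $\beta_x$ gives error $\lesssim w_x^{1-1/s}S^{1/s}$. If $s\ge2$ and one coordinate is known to lie in $[D]$, the term $S\beta_x^{s-1}$ may be replaced by $SD\beta_x^{s-2}$.*

PROOF. Round $\beta_x$ to a power of two. Release all cell masses at resolutions $b\le\beta_x$ with Laplace noise. There are $O(\log n)$ resolutions, so every noise value is $\lesssim S$.

By linear programming, choose $\hat\nu_x$ to minimize the largest discrepancy from the released masses, subject to $|\hat\nu_x|\le w_x$. Since $\nu_x$ is feasible, every cell mass of $\hat\nu_x-\nu_x$ has size $\lesssim S$. Now apply (3). In the restricted case, work on the restricted domain, where $n_b\lesssim Db^{s-1}$.

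For the optimized bound, take $\beta_x=(w_x/S)^{1/s}$ if $w_x\ge S$. Otherwise output zero. □

LEMMA 3. *Let $X_\psi$ be fixed signed measures on the representatives of resolution $\beta$ in $[n]^s$. Let $\zeta_\psi$ be centered random variables of variance $\lesssim1$, each correlated with $O(1)$ others. Then*
$$\mathbb E\Big\|\sum_\psi\zeta_\psi X_\psi\Big\|\lesssim(1+\beta^{s/2-1})\Big(\sum_\psi|X_\psi|^2\Big)^{1/2}.$$

PROOF. Let $X$ be the random sum. At each resolution, the variances of its cell masses add up to $\lesssim\sum|X_\psi|^2$. Cauchy–Schwarz gives $\mathbb E|X_b|\lesssim b^{s/2}(\sum|X_\psi|^2)^{1/2}$. Apply (3), noting that $|X|=|X_\beta|$. □

### 3.3 Public Degree Labels

Release $z_v=d_v+\eta_v$ for every node, with independent noise $\Pr[\eta_v=k]\propto\lambda^{|k|}$, where $\lambda=e^{-\epsilon/24}$. Write $\mathbf e_z$ for a unit mass at $z$. The *label* $L_v$ is the signed measure
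$$\mathbf e_{z_v}-\frac{\lambda}{(1-\lambda)^2}\big(\mathbf e_{z_v+1}-2\mathbf e_{z_v}+\mathbf e_{z_v-1}\big),$$
with its atoms clipped to $[1,n]$. It has total mass 1, and $|L_v|=O(1)$. Before clipping, its expected mass at any point other than $d_v$ is zero, because $\lambda+\lambda^{-1}-2=(1-\lambda)^2/\lambda$. Hence $\mathbb EL_v=\mathbf e_{d_v}$ whenever $d_v\ge1$.

Call position $i$ *exact* if $D_i\Delta\le B^2$. The sub-series equals $\sum_\varphi\bigotimes_i\mathbf e_{d_{\varphi(i)}}$. Let $Y$ be the same sum with $L_{\varphi(i)}$ substituted at every position that is not exact.

LEMMA 4. *The expected distance between $Y$ and the sub-series is $\lesssim\Lambda/B$.*

PROOF. If $X$ has total mass zero on $[n]$, summation by parts gives $\|X\|\le\sum_{k<n}|X([k])|/k$. For $d_v\ge1$, the variable $(L_v-\mathbf e_{d_v})([k])$ is bounded and centered. It vanishes unless $|\eta_v|\ge|k-d_v|-1$. Also, $\sum_k\lambda^{|k-d|}/k=O(1/d)$. Therefore
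$$\mathbb E\|L_v-\mathbf e_{d_v}\|=O(1/d_v).\tag{4}$$
For a set $A$ of such nodes, independence and Cauchy–Schwarz give
$$\mathbb E\Big\|\sum_{v\in A}(L_v-\mathbf e_{d_v})\Big\|\lesssim\sum_{k<n}\frac1k\Big(\sum_{v\in A}\lambda^{|k-d_v|}\Big)^{1/2}\lesssim\Big(\sum_{v\in A}\frac1{d_v}\Big)^{1/2}.\tag{5}$$

Substitute labels one position at a time, and bound the other factors by (1). If position $i$ is not exact, then $D_i\Delta>B^2$, and so $\Delta>B$. The nodes in position $i$ have degree $\gtrsim D_i$.

If $i=r$ or $i$ is not a leaf, then (4) and Lemma 1(a) bound the cost by $\lesssim M/D_i\le\Lambda/\Delta\le\Lambda/B$.

Otherwise, group the copies by their other $K-1$ nodes. Since $H-i$ is connected and contains $r$, there are at most $\Lambda/\Delta$ groups. Apply (5) within each group and Cauchy–Schwarz across groups. The cost is
$$\lesssim\sqrt{(\Lambda/\Delta)(M/D_i)}\le\Lambda/B.\qquad\square$$

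## 4. ACCURACY VIA PARTITIONING

In this section, we treat the labels as public and estimate $Y$ with error $\lesssim\Lambda/B$. We first identify the sub-series that can be perturbed directly. Next we handle stars. Finally, we treat a range of hub degrees that remains only at odd levels.

### 4.1 Direct Perturbation

LEMMA 5. *Applying Lemma 2 to $Y$ gives error $\lesssim\Lambda/B$ in each of these cases:*

1. *$\Delta\le\theta$;*
2. *$\Delta>\theta$, and some non-leaf position has $D_i\le\theta$;*
3. *$\Delta>\theta$, $\Delta\ge B^{K/2}$, and $H$ is not a star with center $r$.*

PROOF. We have $|Y|=O(M)$, so Lemma 1 supplies a public bound $w$. If no position is exact, the sensitivity is $S=O(\Delta^{K-2})$ by Lemma 1(c).

*Case 1.* Take $\beta=B$ and $w=O(\Lambda)$. If no position is exact, the error is $\lesssim\Lambda/B+\theta^{K-2}B^{K-1}$, which suffices by (2).

Otherwise, let $D$ be the largest cap of an exact position. An edge now also changes the copies that have one of its endpoints in an exact position, so $S=O(D\Delta^{K-2})$. The restricted form of Lemma 2 gives error
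$$\lesssim\Lambda/B+D^2\Delta^{K-2}B^{K-2}.$$
Here $D\Delta\le B^2$ and $D\le B$. For $K=2$ the last term is at most $B^2=\Lambda/B$. For $K=3$ it is at most $B^4=\Lambda/B$. For $K\ge4$, we have $D^2\Delta^{K-2}\le B^4\theta^{K-4}\le\theta^{K-2}$, and (2) applies.

*Cases 2 and 3.* No position is exact, since $\Delta>B^2$. By the optimized bound in Lemma 2, it suffices to show that $w^{K-1}S=O((\Lambda/B)^K)$. In Case 2, Lemma 1(a) gives
$$w^{K-1}S=O\big((\Lambda\theta/\Delta)^{K-1}\Delta^{K-2}\big)=O(\Lambda^{K-1}\theta^{K-2}),$$
and we use (2). In Case 3, Lemma 1(b) gives $w^{K-1}S=O(\Lambda^K/\Delta^2)$, and $\Delta^2\ge B^K$. □

### 4.2 Stars

LEMMA 6. *If $\Delta>\theta$ and $H$ is a star with center $r$, then $Y$ can be privately estimated with error $\lesssim\Lambda/B$.*

PROOF. For a leaf position $i$ and a node $x$ of cap $\Delta$, let $\nu_{i,x}$ be the sum of $L_y$ over the neighbors $y$ of $x$ with cap $D_i$. These measures have joint sensitivity $O(1)$ and $\ell_1$ norm $O(\Delta)$. Lemma 2 with $s=1$ estimates each with error $\lesssim1$.

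Output $\sum_xL_x\otimes\bigotimes_{i\ne r}\hat\nu_{i,x}$. By (1), the estimates contribute error $\lesssim\Lambda\Delta^{1-K}\Delta^{K-2}=\Lambda/\Delta$. Repeated leaves contribute $O(\Lambda/\Delta)$ by Lemma 1(d). Finally, $\Delta>B$. □

### 4.3 Hubs at Odd Levels

Every remaining sub-series has $\theta<\Delta<B^{K/2}$. This range is empty if $K$ is even or $K=3$. We may therefore assume that
$$K=2j+1,\quad j\ge2,\quad\theta=B^j,\quad\Lambda=B\theta^K,\quad\theta<\Delta<\theta\sqrt B,\tag{6}$$
and that every non-leaf position has cap above $\theta$. Call a node $x$ a *hub* if $\theta<c_x\le\Delta$.

**Core and Branches.** The 2-edge-connected components of $H$, including single vertices, form a tree whose edges are the bridges. Weight each component by its size, and let the *core* $Z$ be a centroid of this tree. Each component of $H-Z$ then has at most $j$ vertices and is joined to $Z$ by one bridge. We call these components *branches*.

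No position of $Z$ is a leaf. If one were, it would be all of $Z$, and its branch would have $2j$ vertices. Thus copies map $Z$ to hubs.

**Releasing the Branches.** Let $Q$ be a branch with $s$ vertices, attached at $i\in Z$. For a hub $x$, consider the homomorphisms $\varphi$ of $H[Q\cup\{i\}]$ into $G$ that have the prescribed caps and send $i$ to $x$. Let $h_{Q,x}$ be their number, and let
$$\nu_{Q,x}=\sum_\varphi\bigotimes_{i'\in Q}L_{\varphi(i')}.$$

LEMMA 7. *There are private estimates $\hat\nu_{Q,x}$, and numbers $g_x\in[c_x,\Delta]$ for the hubs, such that $\sum_xg_x^{K-1}=O(\Lambda)$ and, for every branch of size $s$,*
$$|\nu_{Q,x}|+|\hat\nu_{Q,x}|\lesssim g_x^s,\qquad\|\hat\nu_{Q,x}-\nu_{Q,x}\|\lesssim g_x^s/B.$$

The numbers $g_x$ are used only in the analysis.

PROOF. Let $\Delta_Q\in(\theta,\Delta]$ be the largest cap on $Q\cup\{i\}$. Put $S=\Delta_Q^{s-1}$ and $p_{Q,x}=h_{Q,x}/\Delta_Q^s$. Growing maps from $x$ gives $p_{Q,x}\le1$. Growing them from a position of cap $\Delta_Q$ gives $\sum_xp_{Q,x}\le\Lambda\Delta_Q^{1-K}$.

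The families $(h_{Q,x})_x$ and $(\nu_{Q,x})_x$ have joint sensitivity $O(S)$. Release the first with Laplace noise. Shifting, scaling and clipping the results gives public bounds with $|\nu_{Q,x}|\le w_x\lesssim h_{Q,x}+S$. Then apply Lemma 2 to the second family.

If $s=1$, the error is $\lesssim S$. If $s\ge2$, it is
$$\lesssim S+p_{Q,x}^{1-1/s}\Delta_Q^{s-1/s}\le S+\sqrt{p_{Q,x}}\,\Delta_Q^s/B,$$
because $\Delta_Q^{1/s}\ge\theta^{1/j}=B$. Moreover, (6) gives $S\le\theta^{s-1}B^{(s-1)/2}\le\theta^s/B$. Both displayed claims therefore hold with
$$g_x=\max\Big\{c_x,\ \max_Q\Delta_Q\,p_{Q,x}^{1/(2|Q|)}\Big\}.$$
Since $K-1\ge2|Q|$, we have $g_x^{K-1}\le c_x^{K-1}+\sum_Q\Delta_Q^{K-1}p_{Q,x}$. Summing over $x$ gives $O(\Lambda)$. □

**Releasing the Core.** For $i\in Z$, let $k_i$ be one plus the total size of the branches at $i$. Thus $\sum_ik_i=K$. If $c_x=D_i$, form the product of $L_x$ with the estimates $\hat\nu_{Q,x}$ of those branches. Move its atoms to the representatives of a fixed resolution $\beta\in[B,2B)$, and call the result $\rho_{i,x}$. If $c_x\ne D_i$, put $\rho_{i,x}=0$.

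By Lemma 7 and (1), $|\rho_{i,x}|\lesssim g_x^{k_i-1}$. Also, $\rho_{i,x}$ is within distance $\lesssim g_x^{k_i-1}/B$ of the product formed from the true branch measures.

Let $A$ be the adjacency matrix. Release $A_{xy}+\xi_{xy}$ for each unordered pair of hubs, with independent Laplace variables $\xi_{xy}$. Our estimate is
$$\hat Y=\sum_\varphi\ \prod_{ii'\in E(Z)}(A+\xi)_{\varphi(i)\varphi(i')}\ \bigotimes_{i\in Z}\rho_{i,\varphi(i)},$$
where $\varphi$ ranges over injective maps from $Z$ to the hubs.

LEMMA 8. *$\mathbb E\|\hat Y-Y\|\lesssim\Lambda/B$.*

PROOF. We begin with a counting bound. Let $J$ be a connected graph of bounded size whose vertices carry positive integers $k_i$ with sum $k$. We call $k$ its *total*. Give a homomorphism $\varphi$ from $J$ to the hubs the weight $\mathrm{wt}(\varphi)=\prod_ig_{\varphi(i)}^{k_i-1}$. Growing $\varphi$ from its node of largest $g$ gives
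$$\sum_\varphi\mathrm{wt}(\varphi)=O\Big(\sum_xg_x^{k-1}\Big)=O\big(\Lambda\theta^{k-K}B^{(k-K)_+/2}\big).\tag{7}$$
The second step uses Lemma 7 and $\theta<g_x<\theta\sqrt B$.

Condition on the measures $\rho$, and expand $\hat Y=\sum_{F\subseteq E(Z)}X_F$. In $X_F$, the edges of $F$ contribute $\xi$ and the other edges contribute $A$.

*No noisy edge.* By (1) and (7), replacing each $\rho$ in $X_\emptyset$ by its true product costs $\lesssim\Lambda/B$. The result differs from $Y$ only by non-injective maps. These cost $O(\Lambda/\Delta)$ by Lemma 1(d).

*At least two noisy edges.* Suppose $F$ spans $\sigma\ge3$ vertices. Group the terms of $X_F$ by the restriction $\psi$ of $\varphi$ to these vertices. Each group has a coefficient $\zeta_\psi$ that is a product of distinct noise variables. Two coefficients are uncorrelated unless they use the same pairs of hubs. Lemma 3 therefore gives
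$$(\mathbb E\|X_F\|)^2\lesssim B^{K-2}\sum_\psi|X_\psi|^2.$$

Glue two copies of $Z-F$ along the $\sigma$ vertices, and give each glued vertex the integer $2k_i-1$. The last sum is $\lesssim$ the weighted homomorphism count of this graph, whose total is $2K-\sigma$. Each of its components contains a glued vertex, so it has $t\le\sigma$ components. At most one component has total above $K$, and every component has total at most $2K-\sigma-t+1$.

Apply (7) to each component, and recall that $\Lambda=B\theta^K$. We obtain $(\mathbb E\|X_F\|)^2\lesssim(\Lambda/B)^2B^e$, where
$$e=2j-1+t-j\sigma+\tfrac12(2j+2-\sigma-t)_+.$$
This increases with $t$. At $t=\sigma$ it equals $2j-1-(j-1)\sigma+(j+1-\sigma)_+$, which decreases with $\sigma$ and is zero at $\sigma=3$. Hence $e\le0$.

*One noisy edge.* Let $F=\{ii'\}$. The graph $Z-F$ is connected. Take a spanning tree of it, and delete an edge on the path from $i$ to $i'$. This leaves subtrees $U\ni i$ and $U'\ni i'$. By symmetry, assume that $U$ has total $u\le j$.

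Divide the maps into $O(\log^2n)$ groups. In each group, the largest $g$ on $U$ lies in a range $[\gamma,2\gamma)$ and the largest $g$ on $U'$ lies in a range $[\gamma',2\gamma')$, with $\gamma,\gamma'\ge\theta$. Fix one group. For a restriction $\alpha$ to $U'$, let $m_{\alpha,y}$ be the combined weight of the compatible maps on $U$ that send $i$ to $y$.

For fixed $\alpha$, the variables $\xi_{\alpha(i')y}$ are independent. Apply (1) to the coordinates belonging to $U'$, and Lemma 3 to the remaining $u\le j$ coordinates. The group contributes
$$\lesssim B^{j/2-1}\sum_\alpha\mathrm{wt}(\alpha)\Big(\sum_ym_{\alpha,y}^2\Big)^{1/2}\le B^{j/2-1}\sqrt{P_0P_2},$$
where $P_0=\sum_\alpha\mathrm{wt}(\alpha)$ and $P_l=\sum_{\alpha,y}\mathrm{wt}(\alpha)\,m_{\alpha,y}^l$ for $l=1,2$.

There are $O(\Lambda\gamma'^{\,1-K})$ hubs with $g\ge\gamma'$, so $P_0=O(\Lambda\gamma'^{\,-u})$. Also $m_{\alpha,y}=O(\gamma^{u-1})$, so $P_2=O(\gamma^{u-1}P_1)$. We claim that $P_2=O(\Lambda\gamma'^{\,u-1})$.

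If $\gamma\le\gamma'$, the claim follows from $P_1=O(\Lambda)$, which is (7). If $\gamma>\gamma'$, grow the map from its largest node in $U$, then across the deleted tree edge, and then through $U'$. This gives
$$P_1=O\big(\Lambda\gamma^{1-K}\cdot\gamma^{u-1}\cdot\gamma\cdot\gamma'^{\,K-u-1}\big).$$
Thus $P_2=O(\Lambda\gamma^{2u-K}\gamma'^{\,K-u-1})$, and the claim follows from $2u<K$.

Hence $P_0P_2=O(\Lambda^2/\theta)$. Since $\theta=B^j$, each group contributes $\lesssim\Lambda/B$. □

## 5. END-TO-END ACCURACY AND ITS LIMITS

We now combine the sub-series to prove Theorem 1. We then construct the graphs for Theorem 2.

### 5.1 From Sub-Series to a Synthetic Graph

PROOF OF THEOREM 1. Lemmas 5, 6 and 8 cover all sub-series. The choice among them depends only on public quantities, and each uses $O(1)$ releases and polynomial time. Privacy follows from Section 3.1.

Adding the estimates and using Lemma 4 gives a signed measure $\hat X$ with
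$$\mathbb E\big[\|\hat X-dK(G)\|\ \big|\ \mathcal E\big]\lesssim(N+n)^{1-1/\kappa}.$$
This bound does not need connectedness. For connected $G$, we also have $n\le N$.

For (a), use linear programming to find the nonnegative measure $X'$ nearest to $\hat X$. This at most doubles the error. The mass $N'$ of $X'$ satisfies $|N'-N|\le\|X'-dK(G)\|$, so
$$\|X'/N'-\mu_K(G)\|\le2\|X'-dK(G)\|/N.\tag{8}$$
If $N'=0$, any distribution satisfies this bound. Failure of $\mathcal E$ adds at most $1/n$ to the expected error, and $1/n\le N^{-1/\kappa}$ because $N\le n^K$.

For (b), run the mechanism with budget $\epsilon/K$ at each level $k$, obtaining $\hat X_k$ and $\Lambda_k$. Write $dK_k$ for the series at level $k$. Search all connected graphs on $V$ for a graph $G'$ that minimizes
$$\max_{2\le k\le K}\frac{\|dK_k(G')-\hat X_k\|}{\Lambda_k^{1-1/\kappa(k)}}.$$
This uses only released data. The input $G$ is a candidate, and given the good events its expected score is $\lesssim1$. The triangle inequality and (8) finish the proof. □

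### 5.2 A Matching Lower Bound

For an integer $q\ge2$, we build graphs $G_x$ with one bit $x_a$ for each $a\in[q]^K$. The bit will decide whether a particular type $\tau_a$ occurs.

Both constructions use *markers*. A marker for position $i\ge2$ and value $a_i$ is a node of degree $iq+a_i$, so its degree identifies both. We reach each prescribed degree by attaching new nodes called *fillers*, and every other node receives at least one filler. At the end, we add more fillers until there are $n$ nodes, and join all fillers in one path. The graph is then connected, and fillers have degree at most 3.

**Hiding a Degree ($K=2,3$).** Create a center $u_a$ for every $a$. For each $i\ge2$ and each value of $a_i$, divide the $q^{K-1}$ centers with that value into groups of size $q$. Join each group completely to $q$ new markers for $(i,a_i)$.

Use fillers to give $u_a$ degree $2((K+1)q+a_1)$. If $x_a=1$, add one more edge, from $u_a$ to a filler reserved for this purpose.

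Let $\tau_a$ be the star type with center degree $2((K+1)q+a_1)+1$ and leaf degrees $iq+a_i$. Only $u_a$ can be its center. Thus $\tau_a$ occurs $q^{K-1}$ times if $x_a=1$, and never otherwise. There are $O(q^K)$ centers and markers, all of degree $O(q)$. Their contribution to $\sum_vd_v^{K-1}$ is $O(q^{2K-1})=O(q^\kappa)$.

**Hiding an Edge Between Hubs ($K\ge4$).** Let $j=\lfloor K/2\rfloor$ and $\ell=K-j$. Create a left hub for each $(a_1,\dots,a_\ell)$ and a right hub for each $(a_{\ell+1},\dots,a_K)$. If $K$ is odd, make a separate set of right hubs for each value of $a_1$. Each $a$ then specifies its own pair of hubs $u,v$, and every hub lies in exactly $q^j$ pairs.

Add two nodes $y_a,y_a'$ for each pair. If $x_a=1$, insert the edges $uv$ and $y_ay_a'$. If $x_a=0$, insert $uy_a$ and $vy_a'$. Give $y_a$ and $y_a'$ one filler each. No degree depends on $x$.

Each left hub receives $q^j$ markers of its own for $(i,a_i)$, for every $2\le i\le\ell$. Each right hub receives the same for every $\ell+2\le i\le K$. Fillers then raise each hub's degree to $((K+i)q+a_i)q^{j-1}$, where $i=1$ on the left and $i=\ell+1$ on the right.

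Let $\tau_a$ be the double-star type consisting of two adjacent hubs and one marker for each other position, with the degrees specified by $a$. The degrees and the central edge identify the pair of hubs. Thus $\tau_a$ occurs $q^{j(K-2)}$ times if $x_a=1$, and never otherwise. The hubs contribute $O(q^{\ell+j(K-1)})=O(q^\kappa)$ to $\sum_vd_v^{K-1}$. The markers and the nodes $y_a,y_a'$ contribute $O(q^{2K-1})=O(q^\kappa)$.

PROOF OF THEOREM 2. Before padding, either construction uses $O(q^{K+1})=O(q^\kappa)$ nodes. Choose $q=\Theta(n^{1/\kappa})$ small enough for it to fit. Growing each tuple from its node of largest degree gives $N=O(\sum_vd_v^{K-1})=O(n)$. Connectedness gives $N\ge n$.

In both constructions, $\tau_a$ occurs $x_aq^{\kappa-K}$ times. Its probability under $\mu_K(G_x)$ is therefore zero if $x_a=0$, and at least $cq^{-K}$ if $x_a=1$, for a constant $c>0$.

Any two distinct degrees in these graphs differ by a factor of $1+\Omega(1/q)$. Hence distinct types that occur in them are at distance at least $2R$, for some $R=\Theta(1/q)$. Put
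$$f_a(\tau)=\max\{0,\,R-\mathrm{dist}(\tau,\tau_a)\}.$$
By this separation, every signed sum $\sum_a\pm f_a$ is 1-Lipschitz and bounded by 1. Therefore
$$\|\hat\mu-\mu_K(G_x)\|\ge\sum_a\Big|\int f_a\,d\hat\mu-\int f_a\,d\mu_K(G_x)\Big|.\tag{9}$$
The last integral is zero if $x_a=0$, and at least $cRq^{-K}$ if $x_a=1$. Guess $x_a$ by comparing $\int f_a\,d\hat\mu$ with $cRq^{-K}/2$. Each wrong guess contributes at least $cRq^{-K}/2$ to (9).

Fix all bits except $x_a$, and let $\pi_0,\pi_1$ be the probabilities of a wrong guess for its two values. The two graphs differ in at most four edges, so
$$1-\pi_0\le e^{4\epsilon}\pi_1+4e^{3\epsilon}\delta\le e^{4\epsilon}\pi_1+\tfrac12.$$
Thus $\pi_0+\pi_1\ge e^{-4\epsilon}/2$. For uniformly random $x$, each of the $q^K$ guesses is wrong with constant probability. By (9), the average error is $\Omega(R)=\Omega(N^{-1/\kappa})$, and some $G_x$ has at least this expected error. □

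## 6. CONCLUSION

High sensitivity does not prevent the private release of any fixed level of the dK-series. For connected graphs, fixed $\epsilon$, and degrees compared in relative terms, the optimal worst-case error is $N^{-1/\kappa(K)}$ up to logarithmic factors. One synthetic graph attains these rates at any fixed number of levels, and allowing a small constant $\delta$ does not improve the exponents.

The result has three limits. The rates are asymptotic, and we have not optimized the logarithmic factors or the dependence on $\epsilon$. Error is measured against all connected $K$-tuples, so a very rare shape need not be accurate relative to its own count. Finally, although the private series takes polynomial time, our synthetic graph requires exhaustive search.
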